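# Uniform Cut Facets of the Robust Network Loading Problem under Hose Demand Uncertainty: Classification, Facet Conditions, and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polyhedron $P$ of Altın, Yaman and Pınar for network loading with hose demands between all pairs of terminals, and its version $P'$ with unit bounds on the dual variables $\lambda$. Their two lifting theorems treat inequalities on one edge that separates no commodity, and inequalities on a cut that contain no $\lambda$ variable. We treat a class containing both: inequalities on a cut with connected shores in which the edges that carry design variables share their $\lambda$ coefficients. For $P'$ we require that there is one such edge or that the $\lambda$ coefficients are nonnegative. For arbitrary capacities, we prove that every nontrivial facet in this class arises from a facet of a knapsack set by an explicit substitution. For at most two facility types, or for divisible capacities, we show that one continuous knapsack variable suffices and give necessary and sufficient facet conditions. The exception is $P'$ on a bridge, where our list is complete but may be redundant. The class can contain exponentially many new facets per cut, and it describes $P$ and $P'$ on trees. For one facility type, a given cut and a given edge set, it can be separated by one small linear program.

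**Keywords:** *Network Loading Problem, hose model, robust optimization, polyhedral analysis, flow-cutset inequalities, continuous knapsack set.*

## 1 Introduction

In the Network Loading Problem (NLP) one buys integer numbers of facilities on the edges of a graph so that traffic can be routed at least cost. In the hose model only a bound on the total traffic of each terminal is known, and one routing must serve all demands within these bounds. Altın, Yaman and Pınar [3] formulate this problem with design variables $y$ and dual variables $\lambda$, and prove two lifting theorems. Their Theorem 1 says that the facets on an edge are those of the single-edge relaxation, provided that the edge alone separates no commodity. Their Theorem 2 gives a condition under which a facet of the knapsack cover set of a cut, written in $y$ only, is a facet of the whole problem.

More is known for fixed demands. Residual capacity inequalities describe the single-edge set with one facility [10], and the multi-facility sets are treated in [7] and [14]. Flow-cutset inequalities combine capacities on one part of a cut with flows on the other part ([4], [6]). Lifting theorems for cuts and node partitions appear in [1] and [12]; see [5] for a survey. Under uncertainty, Mattia and Poss [11] study cutset and 3-partition facets in the space of capacities. The closest work to ours besides [3] is that of Koster, Kutschka and Raack [8]. For budgeted uncertainty, they use dual variables in cut inequalities and describe a projection of the cutset polyhedron of a single edge. For the hose model, we know of no earlier facets that link the design variables of an edge to the $\lambda$ variables of other edges, and of no description for the edges that Theorem 1 of [3] excludes.

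Our first contribution is to classify the facets in a class that contains the inequalities of both theorems of [3] and covers both of these cases. The class allows the design variables of a subset of a cut, with a common $\lambda$ part on that subset, together with arbitrary $\lambda$ terms on the rest of the cut. The main step is a decomposition of a fractional point that is optimal for all capacity levels at once. Our second contribution is a set of exact facet conditions. They yield a family in which the two shores contribute equal amounts of traffic, and one terminal may be assigned more than its hose bound.

Section 2 states the results and Section 3 proves them. Section 4 treats separation and gives an example, and Section 5 concludes.

## 2 Problem Definition

Let $G=(V,E)$ be a connected graph with terminal set $W$, in which every edge lies on a path between two terminals. Every pair of terminals is a commodity. The hose bounds $b_i$, $i\in W$, and the capacities $C^l$, $l\in L$, are positive integers. The capacities are *divisible* if each divides the next larger one. We write $b(U)=\sum_{i\in U}b_i$, $t^+=\max\{t,0\}$, and $b\lambda^e$, $Cy_e$ for inner products.

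As in [3], $F$ is the set of $(\lambda,y)\in\mathbb R_+^{W\times E}\times\mathbb Z_+^{E\times L}$ with

$$b\lambda^e\le Cy_e\qquad \forall e\in E,\tag{1}$$

$$\sum_{e\in\delta(S)}(\lambda^e_i+\lambda^e_j)\ge1\qquad\forall S\subset V,\ i\in W\cap S,\ j\in W\setminus S,\tag{2}$$

and $F'=F\cap\{\lambda\le1\}$. The polyhedra $P=\operatorname{conv}(F)$ and $P'=\operatorname{conv}(F')$ are full-dimensional. A facet is *trivial* if it is defined by (1), (2) or a bound on a variable.

Fix $S\subset V$ such that $S$ and $V\setminus S$ induce connected subgraphs and both contain terminals. Call the two terminal sets the *shores* $W_1,W_2$, numbered so that $B=b(W_1)\le B'=b(W_2)$. Fix a nonempty set $A\subseteq\delta(S)$, let $\bar A=\delta(S)\setminus A$, and put

$$\Lambda=\sum_{e\in A}\lambda^e,\qquad \mu=\sum_{e\in\bar A}\lambda^e,\qquad Y=\sum_{e\in A}y_e .$$

An inequality is *uniform* (for $S$ and $A$) if it has the form

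$$u\Lambda+\sum_{e\in\bar A}v^e\lambda^e+\sum_{e\in A}\pi_ey_e\ge\gamma \tag{3}$$

with arbitrary real coefficients. When $A=\{e\}$, every inequality on the cut whose design variables belong to $e$ is uniform. Every edge lies in a cut of the above kind, so this includes the inequalities of Theorem 1 of [3], and also those on bridges. Theorem 2 of [3] concerns the case $A=\delta(S)$, $u=0$.

**Patterns.** Let $\emptyset\ne U\subseteq W$ and $d\in\mathbb R_+^W$, and set $J=\{j\in U:d_j>0\}$ and $I=\{i\notin U:d_i>0\}$. The pair $(U,d)$ is a *pattern* of *level* $b(U)$ if

* (P1) $I$ lies in one shore, $J$ lies in the other, and $d(I)=d(J)$;
* (P2) $d_j\le b_j$ for all $j\in J$;
* (P3) at most one terminal has $d_i\notin\{0,b_i\}$.

There are finitely many patterns, and $d=0$ is allowed. A pattern is *plain* if $d_j=b_j$ for all $j\in U$. The *function* of a pattern is

$$h=\sum_{j\in U}(b_j-d_j)(1-\Lambda_j)+\sum_{i\in I}(d_i-b_i)^+\Lambda_i+\sum_{i\in W}d_i\mu_i .\tag{4}$$

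Expanding both sides verifies the identity

$$h+CY-b(U)=(CY-b\Lambda)+\sum_{i\notin U}(b_i-d_i)^+\Lambda_i+\sum_{i\in I,\,j\in J}\frac{d_id_j}{d(J)}(\Lambda_i+\mu_i+\Lambda_j+\mu_j-1).\tag{5}$$

Hence $h+CY\ge b(U)$ on $F$. Moreover, $h\ge0$ on $F$ if the pattern is plain, and $h\ge0$ on $F'$ for every pattern if $|A|=1$.

**Knapsack sets.** For integers $\beta_0,\dots,\beta_M$ let

$$T_{\beta_0}(\beta_1,\dots,\beta_M)=\{(s,Y)\in\mathbb R_+^M\times\mathbb Z_+^L:\ CY\ge\beta_0,\ \ s_m+CY\ge\beta_m\ \ \forall m\}.$$

From now on, $\beta_0=B$ if $\bar A=\emptyset$ and $\beta_0=0$ otherwise. A facet $s+\pi Y\ge\gamma$ of $\operatorname{conv}T_0(\beta)$ is *proper* if it is neither $s\ge0$ nor $s+CY\ge\beta$. The only facets without $s$ are the bounds $Y^l\ge0$. The facets of $\operatorname{conv}T_0(\beta)$ are known for two facility types [2] and for divisible capacities (see [14]).

**Theorem 1.** *Suppose that (3) defines a nontrivial facet of $P$, or that $|A|=1$ and (3) defines a nontrivial facet of $P'$. In the first case all patterns below can be taken plain.*

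*(a) For arbitrary capacities, (3) is a positive multiple of*

$$\sum_{m=1}^M\kappa_mh_m+\pi Y\ge\gamma',\tag{6}$$

*where $M\ge0$, the $h_m$ are functions of patterns with distinct levels $\beta_m$, and $\sum_m\kappa_ms_m+\pi Y\ge\gamma'$ is a facet of $\operatorname{conv}T_{\beta_0}(\beta_1,\dots,\beta_M)$.*

*(b) Let $|L|\le2$ or let the capacities be divisible. Then (3) is a positive multiple of*

$$h+\pi Y\ge\gamma',\tag{7}$$

*where $h$ is the function of a pattern $(U,d)$ and $s+\pi Y\ge\gamma'$ is a proper facet of $\operatorname{conv}T_0(b(U))$. The only other possibility is that $\bar A=\emptyset$ and (3) is a facet of $\operatorname{conv}\{Y\in\mathbb Z^L_+:CY\ge B\}$.*

A nontrivial uniform facet of $P'$ with $u\ge0$ is also a facet of $P$ (Section 3.1), so the theorem covers it for every $A$. The restriction in (b) cannot simply be dropped: with three facility types, already the single-edge set can need several continuous variables [7].

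The next two theorems give the converse. Both hold for arbitrary capacities. A *root* of a proper facet $s+\pi Y\ge\gamma'$ of $\operatorname{conv}T_0(\beta)$ is a vector $Y\in\mathbb Z_+^L$ with $(\beta-CY)^++\pi Y=\gamma'$.

**Theorem 2.** *Let $\bar A\neq\emptyset$, let $(U,d)$ be a pattern of level $\beta$, and let $s+\pi Y\ge\gamma'$ be a proper facet of $\operatorname{conv}T_0(\beta)$. Consider the following conditions.*

* *(C1) Some root has $0<CY<\beta$, or $h$ is a positive multiple of $1-\Lambda_j$ or of $\mu_i+\mu_j$ for some terminals $i\neq j$.*
* *(C2) Either $d\le b$, or $|A|\ge2$ and some root has $CY>\beta$ and $\sum_lY^l\ge2$.*

*If the pattern is plain, (7) defines a facet of $P$ if and only if (C1) holds. If the pattern is plain or $|A|=1$, (7) defines a facet of $P'$ if and only if (C1) and (C2) hold.*

**Theorem 3.** *Let $A=\delta(S)$. Up to scaling, the nontrivial uniform facets of $P$ are exactly*

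$$\kappa(B'-B)\Lambda_p+\pi Y\ge\gamma',\qquad p\in W_1,\tag{8}$$

*where $\kappa\in\{0,1\}$, $\gamma'>0$, and $\kappa s+\pi Y\ge\gamma'$ is a facet of $\operatorname{conv}T_B(B')$ other than $CY\ge B$ and $s+CY\ge B'$.*

*For $\kappa=0$, (8) also defines a facet of $P'$. For $\kappa=1$, it does so if and only if $|\delta(S)|\ge2$ and some point of $T_B(B')$ on the knapsack facet has $CY>B'$ and $\sum_lY^l\ge2$.*

The facets with $\kappa=0$ are those of Theorem 2 of [3]. Those with $\kappa=1$ are new.

For one facility of capacity $C$, let $r=\beta\bmod C$. There is no proper facet if $r=0$. Otherwise the only one is the mixed-integer rounding inequality $s+rY\ge r\lceil\beta/C\rceil$, with roots $\lfloor\beta/C\rfloor$ and $\lceil\beta/C\rceil$. Theorems 1 and 2 then read as follows.

**Corollary 1.** *Let $|L|=1$ and $\bar A\ne\emptyset$. The nontrivial uniform facets of $P$ are exactly*

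$$rY+\sum_{i\in I}(d_i-b_i)^+\Lambda_i+\sum_{i\in W}d_i\mu_i\ \ge\ r\left\lceil\frac{b(U)}{C}\right\rceil,\tag{9}$$

*where $(U,d)$ is a plain pattern, $r=b(U)\bmod C>0$, and either $b(U)>C$, or $|I|=|J|=1$ and $d\le b$.*

For instance, let $b\equiv1$ and $C=2$. Any sets $I\subseteq W_1$ and $J\subseteq W_2$ of the same odd size, and any nonempty $A\subsetneq\delta(S)$, give the facet $Y+\mu(I\cup J)\ge(|J|+1)/2$ of both $P$ and $P'$. For one facility, Theorem 2 of [3] gives at most one facet per cut. At the other extreme, the patterns with $d=0$ give the residual capacity inequalities, and Theorem 2 shows that the conditions in Corollary 1 of [3] are also necessary.

**Corollary 2.** *If $G$ is a tree, Theorem 1 applies to every nontrivial facet of $P$ and $P'$, and Theorem 3 lists those of $P$ exactly. If also $|L|=1$, then $P$ is described by (1), (2), $\lambda\ge0$ and, for every edge $e$ with its own $W_1$, $B$, $B'$ and $r=B'\bmod C$,*

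$$y_e\ge\lceil B/C\rceil,\qquad (B'-B)\lambda^e_p+ry_e\ge r\lceil B'/C\rceil\quad\forall p\in W_1 .$$

*Proof.* On a tree, the constraints (2) of the one-edge cuts imply all the others. Thus $P$ and $P'$ are products over the edges, and every facet is uniform with $A=\delta(S)=\{e\}$. For $|L|=1$, the hull of $T_B(B')$ is obtained by adding $Y\ge\lceil B/C\rceil$ and the rounding inequality to its constraints. ∎

## 3 Polyhedral Analysis

We repeatedly use one fact. If a facet inequality of a full-dimensional polyhedron is implied by finitely many valid inequalities, then it is a positive multiple of one of them. In particular, a nontrivial facet is not implied by (1), (2) and the bounds.

### 3.1 Reduction to the cut

The first lemma is the usual extension argument behind lifting theorems such as those of [3] and [12].

**Lemma 1.** *Let values on $\delta(S)$ satisfy integrality, the bounds, (1), and (2) for $S$. They extend to a point of $F$ (of $F'$) if we choose any $\lambda^e\in[\frac12,1]^W$ and any sufficiently large integer $y_e$ for each $e\notin\delta(S)$. Consequently, an equation that holds on a nonempty face defined by (3) has zero coefficients outside $\delta(S)$, and zero coefficients on $y_e$ for $e\in\bar A$.*

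*Proof.* Since both sides of the cut are connected, every other nonempty cut contains an edge outside $\delta(S)$. That edge alone satisfies (2). The variables named in the second statement can be varied without leaving the face. ∎

We therefore specify points on $\delta(S)$ only, and we always give the edges of $\bar A$ enough facilities. Write $x=(\Lambda,\mu)$, where $\mu$ is fixed to $0$ if $\bar A=\emptyset$. For $P$ let

$$K=\{x\ge0:\ \Lambda_i+\mu_i+\Lambda_j+\mu_j\ge1\quad\forall i\in W_1,\ j\in W_2\}.$$

For $P'$ with $|A|=1$, add $\Lambda\le1$ to the definition of $K$. We call these the *unbounded* and the *bounded* case. Let

$$X=\{(x,Y)\in K\times\mathbb Z_+^L:\ b\Lambda\le CY\}.$$

Its convex hull is full-dimensional, and every inequality valid for $X$ is valid for $P$ (for $P'$).

**Lemma 2.** *Under the hypothesis of Theorem 1, (3) has the form $u\Lambda+v\mu+\pi Y\ge\gamma$ and defines a facet of $\operatorname{conv}X$. Moreover $v\ge0$ and $\pi\neq0$, and $u\ge0$ in the unbounded case.*

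*Proof.* A negative $v^e_i$ would make (3) invalid for $P$. For $P'$ it would force $\lambda_i^e=1$ on the facet. So $v^e\ge0$ for all $e\in\bar A$.

Let $v$ and $\pi$ be the coordinatewise minima of the $v^e$ and of the $\pi_e$. Take a point of $X$. Install its facilities of type $l$ on an edge of $A$ attaining $\pi^l$, and distribute $\Lambda$ over $A$ in proportion to the installed capacity. Put $\min\{\mu_i,1\}$ on an edge of $\bar A$ attaining $v_i$. This gives a feasible point at which the left side of (3) is at most $u\Lambda+v\mu+\pi Y$. Hence $u\Lambda+v\mu+\pi Y\ge\gamma$ is valid for $X$.

This inequality and nonnegativity imply (3), so the two inequalities coincide. They are implied by the facets of $\operatorname{conv}X$, so they define one of these facets. If $\pi=0$, the inequality is valid for $K$, and the facet is trivial.

In the unbounded case, suppose that $t=\max_i(-u_i/b_i)$ is positive and is attained at $i^*$. Then $(u+tb)\Lambda+v\mu+(\pi-tC)Y\ge\gamma$ is valid for $X$. Indeed, its left side does not involve $\Lambda_{i^*}$, and it equals the original left side once $\Lambda_{i^*}$ is raised so that $b\Lambda=CY$. Adding $t(CY-b\Lambda)\ge0$ gives back our inequality. The facet is then $b\Lambda\le CY$, which follows from (1). This is a contradiction. ∎

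The proof of $v^e\ge0$ works for $P'$ with any $A$. If also $u\ge0$, then (3) is valid for $P$, because truncating $\lambda$ at $1$ maps $F$ into $F'$. Since $P'\subseteq P$, it then defines a facet of $P$, as claimed after Theorem 1.

### 3.2 One decomposition for all levels

A *majorant of level $\beta$* is a function

$$g(x)=\varepsilon+\sum_{i\in W}\big[w_i(1-\Lambda_i)+(w_i+d_i-b_i)^+\Lambda_i+d_i\mu_i\big]\tag{10}$$

with $\varepsilon,w,d\ge0$ and $\varepsilon+w(W)+d(W_k)\ge\beta$ for $k=1,2$. In the unbounded case we require $w=0$. The function of a pattern is a majorant of level $b(U)$ (in the unbounded case, if the pattern is plain): take $\varepsilon=0$, $w=b-d$ on $U$, and $w=0$ elsewhere.

For $x\in K$ let $\theta_k(x)=\min_{i\in W_k}(\Lambda_i+\mu_i)$, so that $\theta_1+\theta_2\ge1$. Then $g\ge0$ on $K$, and

$$g+b\Lambda\ \ge\ \varepsilon+w(W)+d(\Lambda+\mu)\ \ge\ \varepsilon+w(W)+\theta_1d(W_1)+\theta_2d(W_2)\ \ge\ \beta .$$

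Thus $g\ge(\beta-b\Lambda)^+$ on $K$.

The next lemma is the core of the paper. Its chain construction is in the spirit of the Lovász extension [9], and the monotonicity argument is of the type used in [13].

**Lemma 3.** *Let $c=(u,v)$ with $v\ge0$, and with $u\ge0$ in the unbounded case. Let $\kappa_1,\dots,\kappa_M>0$ and $0<\beta_1<\dots<\beta_M$, and suppose that*

$$cx\ge\varphi_0+\sum_m\kappa_m(\beta_m-b\Lambda)^+\qquad\forall x\in K.$$

*Then for every $\bar x\in K$ there are majorants $g_m$ of level $\beta_m$ with $c\bar x\ge\varphi_0+\sum_m\kappa_mg_m(\bar x)$.*

*Proof.* **Duality.** Let $\Gamma(\beta)$ be the least value of $g(\bar x)$ over all majorants of level $\beta$. This is a feasible and bounded linear program, once $(w_i+d_i-b_i)^+$ is replaced by a nonnegative variable that is at least $w_i+d_i-b_i$. Give that constraint the multiplier $\nu_i$, and give the two level constraints the multipliers $\rho=(\rho_1,\rho_2)$. Write $|\rho|=\rho_1+\rho_2$. Put $\sigma_i=1-\bar\Lambda_i$ in the bounded case and $\sigma_i=1$ in the unbounded case.

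The dual maximizes $\beta|\rho|-b\nu$ subject to $\rho,\nu\ge0$, $|\rho|\le1$ and, for $i\in W_k$,

$$\nu_i\le\bar\Lambda_i,\qquad\rho_k-\nu_i\le\bar\mu_i,\qquad|\rho|-\nu_i\le\sigma_i .$$

The last constraint comes from $w_i$ and is redundant in the unbounded case. For given $\rho$, the best $\nu$ is

$$\nu_i(\rho)=\max\{0,\ \rho_k-\bar\mu_i,\ |\rho|-\sigma_i\}\qquad(i\in W_k).$$

It satisfies $\nu(\rho)\le\bar\Lambda$ exactly when $\rho_k\le\theta_k(\bar x)$ for $k=1,2$. With $N(\rho)=b\,\nu(\rho)$ we obtain

$$\Gamma(\beta)=\max_{\rho\in\Pi}\big(\beta|\rho|-N(\rho)\big),\qquad\Pi=\{\rho\ge0:\ |\rho|\le1,\ \rho_k\le\theta_k(\bar x)\}.\tag{11}$$

**The maximizers can be chosen increasing.** Let $\rho$ be optimal for $\beta$, and let $\rho'$ be optimal for $\beta'>\beta$. Adding the two optimality inequalities gives $|\rho|\le|\rho'|$. If $\rho\not\le\rho'$, assume by symmetry that $\rho_1>\rho_1'$, and put

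$$q=(\rho_1',\,|\rho|-\rho_1'),\qquad q'=(\rho_1,\,|\rho'|-\rho_1).$$

Both second coordinates lie in $[\rho_2,\rho_2']$. Hence $q,q'\in\Pi$ and $q'\ge\rho$.

For $i\in W_1$, the value $\nu_i(\rho)$ is the maximum of a nondecreasing function of $\rho_1$ and a nondecreasing function of $|\rho|$. For $i\in W_2$,

$$\nu_i(\rho)-|\rho|=\max\{-\rho_1-\bar\mu_i,\ \max\{-|\rho|,-\sigma_i\}\}$$

is the maximum of a nonincreasing function of $\rho_1$ and a nonincreasing function of $|\rho|$. For real numbers $a\le a'$ and $f\le f'$ we have

$$\max\{a,f\}+\max\{a',f'\}\le\max\{a',f\}+\max\{a,f'\}.$$

Applying this to each terminal gives $N(q)+N(q')\le N(\rho)+N(\rho')$. Since $|q|=|\rho|$ and $\rho$ is optimal, $N(q)\ge N(\rho)$. So $N(q')\le N(\rho')$, and $q'$ is optimal for $\beta'$.

By induction there is a chain $0=\rho^0\le\rho^1\le\dots\le\rho^M$ in $\Pi$ with $\rho^m$ optimal for $\beta_m$. As $\theta_1+\theta_2\ge1$, we can append $\rho^{M+1}\in\Pi$ with $\rho^{M+1}\ge\rho^M$ and $|\rho^{M+1}|=1$.

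**The decomposition.** Let $\Delta_m$ denote the increment of a quantity from $\rho^{m-1}$ to $\rho^m$, and put $\omega_m=\Delta_m|\rho|$. These weights sum to $1$. Ignoring the steps with $\omega_m=0$, define $x^m$ by

$$\omega_m\Lambda_i^m=\Delta_m\nu_i,\qquad\omega_m\mu_i^m=(\Delta_m\rho_k-\Delta_m\nu_i)^+\qquad(i\in W_k).$$

Then $0\le\Lambda^m\le1$, and $\Lambda^m_i+\mu^m_i\ge\Delta_m\rho_k/\omega_m$ for $i\in W_k$. So $x^m$ satisfies the covering constraints of $K$. Also $\sum_m\omega_m\Lambda^m=\nu(\rho^{M+1})\le\bar\Lambda$, with equality in the bounded case.

For $i\in W_k$ we have

$$\rho_k-\nu_i(\rho)=\min\{\rho_k,\ \bar\mu_i,\ \sigma_i-\rho_{3-k}\}.$$

Along the chain, this is the minimum of a nondecreasing and a nonincreasing sequence. It therefore first rises and then falls. It starts at $0$ and never exceeds $\bar\mu_i$, so its total increase $\sum_m\omega_m\mu^m_i$ is at most $\bar\mu_i$. In particular $\mu^m=0$ if $\bar A=\emptyset$, and so $x^m\in K$ in all cases.

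The sign conditions on $c$ now give

$$c\bar x\ge\sum_m\omega_m\,cx^m\ge\varphi_0+\sum_{n=1}^M\kappa_n\sum_{m\le n}\omega_m(\beta_n-b\Lambda^m)=\varphi_0+\sum_{n=1}^M\kappa_n\big(\beta_n|\rho^n|-N(\rho^n)\big).$$

By (11), the last expression is $\varphi_0+\sum_n\kappa_n\Gamma(\beta_n)$. ∎

### 3.3 Proof of Theorem 1(a)

Write the facet of Lemma 2 as $cx+\pi Y\ge\gamma$. The minimum of $b\Lambda$ over $K$ is $\beta_0$. For $z\ge\beta_0$ put

$$\varphi(z)=\min\{cx:x\in K,\ b\Lambda\le z\}.$$

This function is convex, piecewise linear, nonincreasing and bounded below. Hence

$$\varphi(z)=\varphi_0+\sum_{m=1}^M\kappa_m(\beta_m-z)^+,\qquad\kappa_m>0,\quad\beta_0<\beta_1<\dots<\beta_M .$$

For each $m$, choose $t>0$ such that $\beta_m$ is the unique minimizer of $\varphi(z)+tz$. A vertex $x^{*m}$ of $K$ that minimizes $cx+t\,b\Lambda$ then has $b\Lambda^{*m}=\beta_m$ and $cx^{*m}=\varphi(\beta_m)$. The covering matrix of $K$ is a bipartite incidence matrix with repeated columns, so the vertices of $K$ are $0/1$ vectors. In particular, $\beta_m$ is an integer.

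Validity of the facet means that $\varphi(CY)+\pi Y\ge\gamma$ for all $Y\in\mathbb Z^L_+$ with $CY\ge\beta_0$. Therefore

$$\sum_m\kappa_ms_m+\pi Y\ge\gamma-\varphi_0\quad\text{is valid for }T_{\beta_0}(\beta_1,\dots,\beta_M).\tag{12}$$

Take $(\bar x,\bar Y)$ in the relative interior of the facet, and let $g_m$ be given by Lemma 3. Substituting $s_m=g_m(x)$ in (12) gives an inequality that is valid for $X$ and tight at $(\bar x,\bar Y)$. It thus defines the same facet. The two inequalities have the same $\pi\ne0$, so

$$cx-\varphi_0=\sum_m\kappa_mg_m(x)\quad\text{identically in }x.\tag{13}$$

At $x^{*m}$ the left side equals $\sum_n\kappa_n(\beta_n-\beta_m)^+$, while $g_n(x^{*m})\ge(\beta_n-\beta_m)^+$ for every $n$. Hence $g_m(x^{*m})=0$.

We now replace each $g_m$ by a pattern function. Let $(\varepsilon,w,d)$ be the parameters of $g_m$, and let $U$ be the support of $\Lambda^{*m}$, so that $b(U)=\beta_m$. As $x^{*m}$ is a $0/1$ point of $K$, some shore $W_k$ has $\Lambda^{*m}_j+\mu^{*m}_j\ge1$ for all $j\in W_k$. From $g_m(x^{*m})=0$ we get

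$$\varepsilon=0,\qquad w=0\text{ outside }U,\qquad w+d\le b\text{ on }U,\qquad d=0\text{ on }W_k\setminus U .$$

The level constraint for $W_k$ now reads

$$b(U)\le w(U\setminus W_k)+(w+d)(U\cap W_k)\le b(U).$$

It follows that $w=b$ and $d=0$ on $U\setminus W_k$, and that $w+d=b$ on $U\cap W_k$. In the unbounded case $w=0$, so $U\subseteq W_k$ and $d=b$ on $U$.

The other level constraint gives $d(W_{3-k})\ge d(W_k)$. Lower $d$ on $W_{3-k}$ until equality holds, which does not increase $g_m(\bar x)$. Now (P1) and (P2) hold, and the function has the form (4).

To obtain (P3), let $d_i$ vary for $i\in W_{3-k}\setminus U$, within whichever of $[0,b_i]$ and $[b_i,\infty)$ contains its present value. In the bounded case, also let $d_j$ vary in $[0,b_j]$ for $j\in U\cap W_k$. Keep $d(W_1)=d(W_2)$. These conditions define a polytope on which the value of (4) at $\bar x$ is affine in $d$. A minimizing vertex satisfies (P3), because there is only one equation.

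We have found pattern functions $h_m$ of level $\beta_m$ with $h_m(\bar x)\le g_m(\bar x)$. The argument that gave (13) therefore applies with $h_m$ in place of $g_m$. Finally, (12) is implied by the facets of $\operatorname{conv}T_{\beta_0}(\beta_1,\dots,\beta_M)$. Each of these becomes valid for $X$ under $s_m=h_m(x)$, so our facet is one of the resulting inequalities. ∎

### 3.4 Proof of Theorem 1(b)

For $\bar Y\ge0$ and an integer $\beta$, let $\eta(\beta)=\min\{s:(s,\bar Y)\in\operatorname{conv}T_0(\beta)\}$. Then $\eta(\beta)=0$ for $\beta\le0$, and $0\le\eta(\beta+1)-\eta(\beta)\le1$. We use the following result. It is due to Wolsey and Yaman [14] for divisible capacities, and to Dash, Günlük and Wolsey [7] for $|L|=2$.

**Continuous knapsack theorem.** *Let $|L|\le2$ or let the capacities be divisible. For positive integers $a_1,\dots,a_M,\beta$, let*

$$Z=\Big\{(\xi,Y)\in\mathbb R^M\times\mathbb Z_+^L:\ \sum_m\xi_m+CY\ge\beta,\ \ 0\le\xi\le a\Big\}.$$

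*A point $(\xi,\bar Y)$ with $0\le\xi\le a$ and $\bar Y\ge0$ lies in $\operatorname{conv}Z$ if and only if $\xi(D)\ge\eta\big(\beta-\sum_{m\notin D}a_m\big)$ for every $D\subseteq\{1,\dots,M\}$.*

**Lemma 4.** *Under the same assumption on the capacities, let $\bar Y\in\operatorname{conv}\{Y\in\mathbb Z^L_+:CY\ge\beta_0\}$, and let $\beta_0<\beta_1<\dots<\beta_M$ be integers. Then $(\eta(\beta_1),\dots,\eta(\beta_M),\bar Y)\in\operatorname{conv}T_{\beta_0}(\beta_1,\dots,\beta_M)$.*

*Proof.* We first show that $\eta$ is convex on $\mathbb Z_+$. For $\beta\ge1$, take $a=(\beta+1,2)$ and right side $\beta+1$. By the theorem, $\xi=(\eta(\beta-1),\ \eta(\beta+1)-\eta(\beta-1))$ satisfies $(\xi,\bar Y)\in\operatorname{conv}Z$. The map $(\xi,Y)\mapsto(\xi_1+\xi_2/2,Y)$ sends $Z$ into $T_0(\beta)$. Hence $2\eta(\beta)\le\eta(\beta-1)+\eta(\beta+1)$.

Now take $a_m=\beta_m-\beta_{m-1}$, right side $\beta_M$, and $\xi_m=\eta(\beta_m)-\eta(\beta_{m-1})$. Note that $\eta(\beta_0)=0$. Each $\xi(D)$ is a sum of $a(D)$ distinct unit increments of $\eta$ beyond $\beta_0$. By convexity, $\xi(D)\ge\eta(\beta_0+a(D))$, so $(\xi,\bar Y)\in\operatorname{conv}Z$. The map $s_m=\xi_1+\dots+\xi_m$ sends $Z$ into $T_{\beta_0}(\beta_1,\dots,\beta_M)$, and it sends our point to the required one. ∎

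In (6) we have $\kappa\ge0$. By Lemma 4, (6) is therefore implied by the facets of $\operatorname{conv}\{Y\in\mathbb Z^L_+:CY\ge\beta_0\}$ together with those of the sets $\operatorname{conv}T_0(\beta_m)$, written with $s=h_m$. So it is one of these inequalities. Those of the form $Y^l\ge0$, $h_m\ge0$ and $h_m+CY\ge\beta_m$ follow from (1), (2) and the bounds. The remaining ones are those in the statement. ∎

### 3.5 Proof of Theorem 2

A proper facet has $\pi\ge0$, $\pi\ne0$ and $\gamma'>0$. It has a root with $CY<\beta$, since it is not $s\ge0$. It has a root with $CY>\beta$, since it is not $s+CY\ge\beta$. A feasible point is tight for (7) exactly when $Y$ is a root and $h=(\beta-CY)^+$. At a tight point, all terms of (4) vanish if $CY\ge\beta$, and all terms on the right of (5) vanish if $CY\le\beta$. Let $R=\{j\in U:d_j<b_j\}$.

**Necessity.** If (7) defines a facet, then its tight points satisfy no nontrivial equation in $\lambda$ alone, because $\pi\neq0$.

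Suppose that $Y=0$ is the only root with $CY<\beta$. Consider the functions $1-\Lambda_j$ for $j\in R$, and $\mu_i+\mu_j$ for $i\in I$, $j\in J$. Each equals $1$ at the tight points with $Y=0$, and equals $0$ at all other tight points. So there is exactly one such function. Moreover, $d_p>b_p$ would give $\Lambda_p=0$ at all tight points. Thus $h$ is a multiple of that one function, and (C1) holds.

Suppose that (C2) fails, with $d_p>b_p$, and let $j\in J$. A tight point of $F'$ with $CY\le\beta$ satisfies $\Lambda_p+\mu_p+\Lambda_j+\mu_j=1$ by (5). A tight point with $CY>\beta$ has $\Lambda_p=\mu_p=\mu_j=0$, and so $\Lambda_j\ge1$. Only one edge of $A$ has positive capacity at such a point, so $\Lambda_j=1$. The same equation therefore holds at all tight points, and (7) is not a facet of $P'$.

**Sufficiency.** Let $\sum_e(\alpha^e\lambda^e+\zeta_ey_e)=\zeta_0$ hold at all tight points, and recall Lemma 1. Fix $e\in A$ and $e'\in\bar A$, and write $\alpha=\alpha^e$, $\alpha'=\alpha^{e'}$. Unless stated otherwise, we place $\Lambda$ and $Y$ on $e$, and $\mu$ on $e'$.

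*Step 1: $\alpha_i=0$ whenever $i\notin R$ and $d_i\le b_i$.* Take a root with $CY>\beta$. Let $\mu=0$ on $I\cup J$ and $\mu=1$ elsewhere.

If $d\le b$, let $\Lambda$ be $1$ on $R$, $1-\theta$ on $U\setminus R$, $\theta$ on $I$ and $0$ elsewhere, with $\theta>0$ small. This point is tight and has spare capacity. Each $\Lambda_i$ with $i\notin R$ can be increased slightly, so $\alpha_i=0$.

If $d_p>b_p$, the pattern is plain; for $P'$ this holds because (C2) gives $|A|\ge2$. Let $\Lambda$ be the indicator vector of $U$. In $P$, each $\Lambda_i$ with $i\ne p$ can be increased. For $P'$, use the root given by (C2). Divide its facilities between $e$ and another edge of $A$, with at least one on each, and divide $\Lambda$ in proportion to capacity. Then $\lambda^e<1$ and $e$ has spare capacity, so each $\lambda^e_i$ with $i\ne p$ can be increased.

*Step 2: $\alpha\Lambda+\alpha'\mu=\tau h+\tau_0$ identically, for some numbers $\tau,\tau_0$.* Suppose first that a root has $0<CY<\beta$. Let $H=U\cup\{i\in I:d_i\ge b_i\}$. With this $Y$, consider all points satisfying, for some $\theta\in(0,1)$,

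* $b\Lambda=CY$ and $\Lambda=0$ outside $H$;
* $0<\Lambda_i<\theta$ on $H\cap I$, and $0<\Lambda_j<1-\theta$ on $U$;
* $\mu_i=\theta-\Lambda_i$ on $I$, and $\mu_j=1-\theta-\Lambda_j$ on $J$;
* $\max\{\theta,1-\theta\}<\mu_i<1$ outside $I\cup J$.

Such points exist for small $\theta$. They are feasible, and they are tight by (5). Their parameters are $\theta$, $\Lambda$ on $H$, and $\mu$ outside $I\cup J$, and these fill a relatively open subset of the hyperplane $b\Lambda=CY$. Hence, for some $\tau$,

$$\alpha'=0\text{ outside }I\cup J,\qquad\alpha'(I)=\alpha'(J),\qquad\alpha_i-\alpha'_i=-\tau b_i\quad\forall i\in H .$$

If $d_i=b_i$, Step 1 gives $\alpha_i'=\tau d_i$. By (P3) and $\alpha'(I)=\alpha'(J)$, it follows that $\alpha'=\tau d$. Then $\alpha_i=\tau(d_i-b_i)$ on $H$, and $\alpha_i=0$ outside $H$ by Step 1. These are $\tau$ times the coefficients of (4).

If no root has $0<CY<\beta$, then $Y=0$ is a root. The same points with $\Lambda=0$ (dropping the strict inequalities on $\Lambda$) give $\alpha'=0$ outside $I\cup J$ and $\alpha'(I)=\alpha'(J)$. By (C1), either $d=0$ and $|U|=1$, or $R=\emptyset$, $|I|=|J|=1$ and $d\le b$. In both cases Step 1 completes the claim.

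*Step 3.* For any root $Y$, put $t=\min\{1,CY/\beta\}$. Let $\Lambda$ be $t$ on $U$ and $0$ elsewhere. Let $\mu$ be $1-t$ on $J$, $0$ on $I$ and $1$ elsewhere. This point is feasible and has $h=(1-t)\beta=(\beta-CY)^+$, so it is tight. Thus $\tau s+\zeta_eY=\zeta_0-\tau_0$ holds on the whole knapsack facet. It follows that $\zeta_e=\tau\pi$ and $\zeta_0-\tau_0=\tau\gamma'$.

If the pattern is plain, then $\tau_0=0$ and $\tau=\zeta_0/\gamma'$. If $|A|=1$, then $\zeta_e=\tau\pi$ determines $\tau$. In both cases $\tau$ does not depend on the choice of $e$ and $e'$. The equation is therefore a multiple of (7) taken with equality. ∎

### 3.6 Proof of Theorem 3

**Every facet has the stated form.** Apply Section 3.3 with $\mu=0$ in the unbounded case. There $W_k\subseteq U\subseteq W_k$ and $b(U)>B$. So $M\le1$, and $M=1$ forces $B'>B$ and $U=W_2$. If $M=0$, we have a facet of $\operatorname{conv}\{Y\in\mathbb Z^L_+:CY\ge B\}$, and these are the facets of $\operatorname{conv}T_B(B')$ with $\kappa=0$.

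Let $M=1$. Since $d(W_1)=B'$, (P3) gives $h=(d_p-b_p)\Lambda_p$ for some $p\in W_1$ with $d_p-b_p\ge B'-B$. The function $(B'-B)\Lambda_p$ is itself the function of a pattern of level $B'$, namely the one with $d_i=b_i$ for all $i\neq p$. If $h$ occurs in the facet, then $d_p-b_p=B'-B$, since otherwise the facet would be $\Lambda_p\ge0$. This gives the form (8). The knapsack facets excluded in the statement yield consequences of (1), (2) and the bounds.

**Every listed inequality is a facet.** It is valid by (5), and it is nontrivial because $\pi\ne0$ and $\gamma'>0$. Take an equation $\sum_e(\alpha^e\lambda^e+\zeta_ey_e)=\zeta_0$ that holds at all tight points, and fix $e\in\delta(S)$.

Let $\kappa=0$. Some tight $Y$ has $CY>B$. Place it on $e$. For small $\theta>0$, every $\lambda^e$ with entries in $(1-\theta,1)$ on $W_1$ and in $(\theta,2\theta)$ on $W_2$ is feasible. So $\alpha^e=0$. Every tight $Y$ extends to a tight point of $F'$, with $\lambda^e$ the indicator vector of $W_1$. Hence $(\zeta_e,\zeta_0)$ is a multiple of $(\pi,\gamma')$.

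Let $\kappa=1$, which implies $B<B'$. Some tight point of $T_B(B')$ has $s=0$ and $CY>B'$. Taking $\Lambda$ to be the indicator vector of $W_2$ and arguing as in Step 1 gives $\alpha^e_i=0$ for $i\ne p$. For $P'$, this uses the stated condition to divide the facilities between two edges. Every tight $(s,Y)$ has $s=(B'-CY)^+\le B'-B$. It extends to a tight point of $F'$ with $\lambda^e=\theta$ on $W_1$ and $\lambda^e=1-\theta$ on $W_2$, where $\theta=s/(B'-B)$. Hence $(\alpha^e_p,\zeta_e,\zeta_0)$ is a multiple of $(B'-B,\pi,\gamma')$.

In both cases the multiplier is $\zeta_0/\gamma'$ for every $e$, so (8) defines a facet. Finally, let $\kappa=1$ and let the condition for $P'$ fail. The argument for the necessity of (C2) shows that $\Lambda_p+\Lambda_j=1$ at all tight points of $F'$, for any $j\in W_2$. So (8) is not a facet of $P'$. ∎

## 4 Use in a Branch-and-Cut Algorithm

### 4.1 Separation for a single facility

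**Proposition 1.** *Let $|L|=1$, let $S$ and $A$ be given, and let $(\bar\lambda,\bar y)$ satisfy (1), (2) and the bounds. One linear program with $O(|W|)$ variables and constraints either finds a violated valid inequality or shows that all uniform facets of $P$ are satisfied. The same holds for $P'$ if $|A|=1$.*

*Proof.* If $\bar A=\emptyset$, first test $Y\ge\lceil B/C\rceil$. Let $k=\lfloor\bar Y\rfloor$. Minimize

$$g(\bar x)-(\beta-Ck)(k+1-\bar Y)$$

over all $\beta\in[Ck,C(k+1)]$ and all majorants $g$ of level $\beta$. As in Lemma 3, this is a linear program of the stated size. If the minimum is negative, then the rounding inequality $g\ge(\beta-Ck)(k+1-Y)$ is valid and violated.

Otherwise, every inequality (7) with $\lfloor b(U)/C\rfloor=k$ holds. If $k'=\lfloor b(U)/C\rfloor$ differs from $k$, then $\bar Y\notin(k',k'+1)$, and (7) follows from $h\ge0$ or from $h+C\bar Y\ge b(U)$. Theorem 1(b) completes the proof. ∎

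If the $\lambda$ coefficients may differ between edges that carry design variables, separation on a cut becomes NP-hard, as it is for fixed demands [5]. To see this, take a set cover instance with $n$ sets. Let $W_1$ be its ground set, let $W_2=\{j\}$, and let $\delta(S)$ have one edge for each set. Take $b\equiv1$ and $C=|W|$. Charge $1$ for each $y_e$ on the cut. Charge $n+1$ for $\lambda^e_j$, and for $\lambda_i^e$ whenever element $i$ is not in set $e$. The minimum over $P$ is the size of a smallest cover, so optimization, and hence separation, is NP-hard.

### 4.2 An example with two facilities

The new facets can raise the bound even when only design variables have costs. Take a triangle on terminals $1,2,3$ with $b=(1,1,2)$ and $C=(1,4)$. Every facility costs $1$, except the large one on edge $12$, which costs $4$. Consider the point with

$$\lambda^{13}=\lambda^{23}=(\tfrac12,\tfrac12,\tfrac12),\qquad y^2_{13}=y^2_{23}=y^1_{12}=\tfrac12,$$

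and all other variables zero. It satisfies (1) and (2) and costs $3/2$. Its restriction to each edge is the midpoint of two points of the single-edge set. Its design vector on each cut is the midpoint of two points of the knapsack cover set. It therefore satisfies every inequality supplied by the two theorems of [3].

Now take $S=\{1\}$, $A=\{13\}$, $U=\{1\}$ and $d=(1,0,1)$, together with the symmetric choice for terminal $2$. Theorem 2 gives the following facets of $P$ and $P'$:

$$y^1_{13}+y^2_{13}+\lambda_1^{12}+\lambda_3^{12}\ge1,\qquad y^1_{23}+y^2_{23}+\lambda_2^{12}+\lambda_3^{12}\ge1 .$$

Adding them and using (1) on edge $12$ shows that the cost is at least $2$. This is the optimum, attained by one small facility on each of the edges $13$ and $23$.

## 5 Conclusion

We have extended the single-edge and cut theorems of [3] to a classification of the uniform facets on a cut. The reduction to knapsack sets holds for all capacities. For at most two facility types or divisible capacities, it gives an exact list of the uniform facets of $P$. Under the same assumption it gives one for $P'$ when $A$ is a single edge that is not a bridge, or when $u\ge0$ and $|A|\ge2$.

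Three cases remain open. We have not decided which inequalities (6) with $M\ge2$ define facets. We have not removed the redundant inequalities from the description of $P'$ on a bridge. We have not classified the facets of $P'$ with $|A|\ge2$ and a negative $\lambda$ coefficient. The computational value of the new inequalities also remains to be tested.
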